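# Two States or One: The Exact Iterated-Logarithm Law for a Hidden Markov Likelihood Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

Choosing the number of hidden states is a basic problem in learning hidden Markov models. Gassiat and Kéribin (2000) showed that even its simplest case is irregular: when two states are fitted to i.i.d. data, the log likelihood ratio tends to infinity. We determine its exact rate of growth. On an alphabet of $d+1$ letters, with unrestricted parameters, the statistic divided by $\log\log n$ converges in probability to $(d+2)/2$, and its almost sure upper limit is $(d+4)/2$. These constants give the minimal penalties for weakly and strongly consistent selection between one and two states.

## 1. Introduction

The order of a hidden Markov model (HMM) is usually chosen by penalized likelihood. The smallest usable penalty is the likelihood that a surplus state can gain by fitting noise. Tests of one state against two have limit laws when the transition probabilities are restricted [1]. Without such a restriction the statistic diverges [2].

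For the two classical relatives of this problem, the rate of divergence is known. It is $\frac12\log\log n$ for a normal mixture [3] and $\log\log n$ for a change point, in any fixed dimension [4]. For HMMs, coding inequalities give an upper bound of order $\log n$ [5], and a recent preprint [6] studies the consistency of BIC, whose penalty has that order. Penalties of order $\log\log n$ were justified for Markov chains and i.i.d. mixtures in [7, 8], and [8] identifies the phenomenon in [2] as the obstacle to treating HMMs. To our knowledge, the exact growth of the statistic in [2] has remained open.

We settle it for finite alphabets. A rarely visited state acts as a scan for unusual windows of data. The windows it selects depend on its emission law and exit probability through a single tilted law, defined by the exponent in Kesten's theory of random recursions [9]. There are about $\log n$ window scales, with about $(\log n)^{d/2}$ distinguishable tilted laws at each. The method of mixtures [10, 11] turns this count into an upper bound. A second moment argument, in the spirit of work on scan statistics [12], matches it.

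## 2. The Two-State Model

### 2.1. Model

Let $X_1,X_2,\dots$ be i.i.d. with a positive law $p$ on $d+1\ge2$ letters. The symbols $\Pr$ and $\mathbb E$ refer to this law.

An HMM $\theta=(\alpha,\beta,f_1,f_2)$ has a hidden chain $Z_0,Z_1,\dots$ that moves from 1 to 2 with probability $\alpha$ and from 2 to 1 with probability $\beta$. At time $t\ge1$ it emits a letter with law $f_{Z_t}$. Define

$$\Lambda_n=\sup\log P_\theta(X_1,\dots,X_n)-\sup_f\sum_{t\le n}\log f(X_t),$$

where the first supremum is over $\theta$ and the law of $Z_0$.

For a function $v$ on the alphabet, let $|v|^2=\mathbb Ev(X_1)^2$. Let $\mathcal V$ be the $d$-dimensional space of functions with mean zero, and define $Y_t\in\mathcal V$ by $\langle Y_t,v\rangle=v(X_t)$. Put

$$g=\frac{f_1}p-1,\qquad u=\frac{f_2-f_1}p,\qquad \rho=1-\alpha-\beta,\qquad\kappa=1-|\rho|.$$

Label the states so that $\varepsilon(\theta):=|g+u|\ge|g|$.

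For upper bounds we take $Z_0$ uniform, which costs at most a factor of 2. With $\pi_t=P_\theta(Z_t=2\mid X_1,\dots,X_{t-1})$, the likelihood ratio against $p$ is

$$M_t(\theta)=\prod_{s\le t}\bigl(1+a_s(X_s)\bigr),\qquad a_s=g+\pi_su\in\mathcal V. \tag{1}$$

### 2.2. Likelihood Ratio Analysis

**Theorem 1.** *As $n\to\infty$,*

$$\frac{\Lambda_n}{\log\log n}\to\frac{d+2}2\quad\text{in probability},\qquad \limsup_{n\to\infty}\frac{\Lambda_n}{\log\log n}=\frac{d+4}2\quad\text{a.s.}$$

*The same holds if $Z_0$ must be stationary, or if $f_1,f_2$ are confined to a neighborhood of $p$.*

**Corollary 1.** *Select two states when $\Lambda_n>c\log\log n$, and one otherwise. Consider all stationary ergodic sources with at most two hidden states. The rule is weakly consistent if $c>(d+2)/2$, and is not if $c<(d+2)/2$. It is strongly consistent if $c>(d+4)/2$, and is not if $c<(d+4)/2$.*

*Proof.* For an i.i.d. source, apply Theorem 1 on its support; a constant source has $\Lambda_n=0$. Any other source has entropy rate below its one-letter entropy, so $\Lambda_n$ grows linearly by the Shannon–McMillan–Breiman theorem. ∎

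From now on $n$ is large and $L=\log n$. Until Section 5, $n$ is a power of two and $M^*=\max_{n\le t\le2n}M_t$.

**Theorem 2.** *For all $\delta,A>0$, all sufficiently large $n$ and all $x\ge1$,*

$$\Pr\Bigl(\sup_\theta M^*(\theta)\ge xL^{1+d/2+\delta}\Bigr)\le \frac1x+L^{-A}.$$

Taking $x=L^\delta$ gives the upper bound in probability in Theorem 1. Taking $x=L^{1+\delta}$ and applying Borel–Cantelli gives the almost sure upper bound.

Fix a small $\delta$ and put $H=L^\delta$. Let $r$ be a large constant, chosen in Section 4.3. Constants, including those in $\lesssim$ and $\asymp$, may depend on $p,\delta,A,r$. Polynomial exponents, as in $H^C$ or $L^C$, depend only on $d$.

The proof starts with two lemmas.

**Lemma 1.** *There is a finite set $\Theta$ with $\sup_\theta M_t\lesssim\max_\Theta M_t$ for all $t\le2n$. Its elements satisfy $\alpha,\beta\in[1/n,1-1/n]$ and $f_i\ge n^{-2}$. For dyadic $N$, the class*

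$$\Theta_N=\{\theta\in\Theta:\ N/2<n\max(\kappa,\varepsilon(\theta)^2)\le N\}$$

*has $O(N^C)$ elements, and is empty unless $2\le N\lesssim n$.*

*Proof.* Round $\alpha,\beta$ toward $1/2$ to positive multiples of $1/n$ below one. If $f_i\ge p/2$, write $f_i=pe^v/\mathbb Ee^v$ with $v\in\mathcal V$. Round $v$ randomly, without bias, to a vertex of its cell in a cubic lattice of mesh $n^{-1/2}$. Otherwise, replace $f_i$ by a law $f_i'\ge(1-Cn^{-2})f_i$ whose entries are positive multiples of $n^{-2}$. Laws of this second kind occur only when $N\asymp n$.

The logarithm of each transition or emission probability loses at most $C/n$ on average. Apply Jensen's inequality to each hidden path and sum over paths. The count follows from the meshes. ∎

Put $\bar\pi=\alpha/(\alpha+\beta)$, $m=g+\bar\pi u$ and $b_0=\rho\bar\pi(1-\bar\pi)|u|^2$.

**Lemma 2.** *Suppose $n\max(\kappa,\varepsilon(\theta)^2)\asymp N$ and $N$ is large. There is $h=h(\theta)$ such that $\Pr(M^*(\theta)\ge1)\le e^{-cNh^2}$ and the following hold.*

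*(a) If $\varepsilon(\theta)^2\lesssim\kappa$, then $n|m|^2+N(b_0/\kappa)^2\lesssim Nh^2$.*

*(b) If $\kappa\lesssim\varepsilon(\theta)^2$, $|\rho|\gtrsim1$ and $h$ is below a small constant, then $\rho>0$ and $n|g|^2+N(\alpha/\varepsilon(\theta)^2)^2\lesssim Nh^2$.*

*Proof.* Let $j=\lceil n/N\rceil$. Let $h$ be the Hellinger distance between the laws of $4j$ letters under $p$ and under $\theta$, minimized over the law of $Z_0$. Conditioning block by block gives $\mathbb EM_n^{1/2}\le e^{-cNh^2}$. Since $M_t^{1/2}$ is a supermartingale, the probability bound follows.

For a minimizing initial law, put $z_s=P_\theta(Z_s=2)$ and $m_s=g+z_su$. By Cauchy–Schwarz, a statistic with bounded second moment under both laws has means that differ by $O(h)$. Since $j\varepsilon(\theta)^2\lesssim1$, this applies to

$$\sum_{s\le4j}\langle v_s,Y_s\rangle\ \text{ with }\sum_s|v_s|^2=1,\qquad\text{and to}\qquad \frac1j\sum_{s<t\le4j}(\operatorname{sgn}\rho)^{t-s}\langle Y_s,Y_t\rangle .$$

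Under $\theta$, the mean of $\langle Y_s,Y_t\rangle$ is $\langle m_s,m_t\rangle+\rho^{t-s}z_s(1-z_s)|u|^2$. Also $\sum_{i=1}^j|\rho|^i\gtrsim j|\rho|$, because $j\kappa\lesssim1$. Hence

$$\sum_{s\le4j}|m_s|^2\lesssim h^2,\qquad |\rho||u|^2\sum_{s\le3j}z_s(1-z_s)\lesssim h. \tag{2}$$

In case (a), $j\kappa\asymp1$. The identity $(1-\rho^j)m=m_{s+j}-\rho^jm_s$ gives $j|m|^2\lesssim h^2$. For even $s\ge j$, concavity gives $z_s(1-z_s)\gtrsim\bar\pi(1-\bar\pi)$. Thus $j|b_0|\lesssim h$.

In case (b), $j\varepsilon(\theta)^2\asymp1$. By (2), there are two consecutive times in $[j,3j]$ at which

$$|m_s|\lesssim h\varepsilon(\theta),\qquad |u|^2z_s(1-z_s)\lesssim h\varepsilon(\theta)^2.$$

At these times $(1-z_s)u=g+u-m_s$ has norm at least $\varepsilon(\theta)/2$. Therefore $z_s\lesssim h$ and $|g|\lesssim h\varepsilon(\theta)$. From $z_{s+1}\ge\alpha(1-z_s)$ we get $\alpha\lesssim h$. Since $\rho\ge-\alpha$ and $|\rho|\gtrsim1$, we have $\rho>0$. Finally, $z_s\ge\alpha\sum_{i<s}\rho^i\gtrsim\alpha j$. ∎

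## 3. Method of Mixtures

Any predictable sequence $a_t\in\mathcal V$ with $a_t\ge-1$ defines a nonnegative martingale by (1). Given a finite family $S$ of these martingales, Ville's inequality for their uniform mixture gives

$$\Pr\Bigl(\max_{\theta\in S}\sup_tM_t(\theta)\ge x|S|\Bigr)\le1/x. \tag{3}$$

Let $V_t=1+\sum_{s\le t}|a_s|^2$. Since $\mathbb E\sqrt{1+a}\le1-c|a|^2$, Ville's inequality also gives

$$\Pr(\exists t:\ \log M_t\ge x-cV_t)\lesssim e^{-x/2}. \tag{4}$$

The next lemma reduces a smooth family to a finite one. It uses moment control of the likelihood field, as in [13], but normalizes by the random quantity $V_t$.

A *chart* is a family of predictable sequences $a_t(\theta)\in\mathcal V$, continuously differentiable in $\theta\in[0,1]^D$, with $D\le2d+4$ and $1+a_t\ge e^{-H}$. Define

$$G(\theta)=1+\max_{t\le2n}\Bigl(V_t^{-1}\sum_{s\le t}|\nabla\log(1+a_s)|^2\Bigr)^{1/2}.$$

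**Lemma 3.** *Suppose $r\ge2D$, $B\ge H$, and $\|G(\theta)\|_{2r}\le B$ throughout a chart. Every subset $S$ of the chart has a deterministic subset $S'$ of size $O(B^C)$ such that, except with probability $O(B^{-r})$,*

$$\sup_SM_t\le\max\bigl(1,\ e\max_{S'}M_t\bigr)\qquad\text{for all }t\le2n.$$

*Proof.* For predictable $b_s\in\mathcal V$, Hoeffding's lemma and Ville's inequality give

$$\Bigl|\sum_{s\le t}b_s(X_s)\Bigr|\le C\sum_{s\le t}|b_s|^2+T\quad\text{for all }t,\qquad \Pr(T>x)\le2e^{-x}.$$

A partial derivative $b_s=\partial\log(1+a_s)$ has mean zero under $p(1+a_s)$. Its mean under $p$ is therefore at most $|a_s||b_s|$ in absolute value. Also $|\log(1+a_s)-a_s|\lesssim H|a_s|^2$. It follows that

$$|\nabla\log M_t|\lesssim G^2V_t+T,\qquad|\log M_t|\lesssim HV_t+T,\qquad|\nabla\log V_t|\lesssim G,$$

where $T=T(\theta)$ has uniformly exponential tails. Hence, at each $\theta$,

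$$\Gamma(\theta)=\max_{t\le2n}\bigl(|\nabla\log V_t|+|\nabla(V_t^{-1}\log M_t)|\bigr)\quad\text{satisfies}\quad\|\Gamma(\theta)\|_r\lesssim B^2.$$

Morrey's inequality bounds the Hölder-$\frac12$ constants of all the functions $\log V_t$ and $V_t^{-1}\log M_t$ by $C(\int\Gamma^r d\theta)^{1/r}$. By Markov's inequality, this is at most $B^3$ except with probability $O(B^{-r})$.

Let $S'$ be a $B^{-12}$-net of $S$. Between $\theta\in S$ and its nearest $\theta'\in S'$, these functions change by at most $B^{-3}$. By (4), we may also assume $\log M_t\le B-cV_t$ on $S'$.

If $\log M_t(\theta)>0$, then $\log M_t(\theta')\ge-B^{-3}V_t(\theta')$. This forces $V_t(\theta')\lesssim B$, and so $\log M_t(\theta)\le\log M_t(\theta')+O(B^{-2})$. ∎

## 4. Upper Bound

Fix a dyadic $N$. If $N\le H^{20}$, then $\Theta_N$ already has $O(H^C)$ elements. Assume $N>H^{20}$, and put

$$\lambda=H\log N,\qquad\varepsilon=\sqrt{N/n}.$$

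Then $\lambda\le L^2$ and $\lambda^{15}\le N$. Call a probability *negligible* if it is $O(L^{-A-2})$. In particular, $N^Ce^{-c\lambda}$ is negligible.

By Lemma 2, all parameters with $Nh^2>\lambda$ have $M^*<1$ outside a negligible event, and we discard them. We split the others according to whether $\rho^2\varepsilon(\theta)^2\le\eta\kappa$, where $\eta$ is a small constant chosen below. Each box of coordinates is rescaled to a unit cube, and $\partial$ denotes a partial derivative after rescaling.

### 4.1. Weak signal

Suppose $\rho^2\varepsilon(\theta)^2\le\eta\kappa$. Considering $|\rho|\ge1/2$ and $\kappa\ge1/2$ separately shows that $\varepsilon(\theta)^2\lesssim\kappa$, so Lemma 2(a) applies. Constants in this subsection do not depend on $\eta$.

Write $u=|u|\hat u$ with $|\hat u|=1$. Put $w_t=(\pi_t-\bar\pi)|u|$ and $b_1=\rho(1-2\bar\pi)|u|$. Bayes' rule gives

$$a_t=m+w_t\hat u,\qquad w_{t+1}=\rho w_t+(b_0+b_1w_t-\rho w_t^2)\frac{\hat u(X_t)}{1+a_t(X_t)}. \tag{5}$$

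Fix the sign of $\rho$ and a dyadic $\kappa_0\le1$ with $\kappa\in[\kappa_0/2,\kappa_0]$. There are $O(1)$ choices, and $n\kappa_0\asymp N$. Both $|w_t|$ and $|b_1|$ are at most $|\rho||u|\le2\sqrt{\eta\kappa_0}$.

We treat the coefficients in (5) as free coordinates:

- $\kappa$, $b_1$ and $w_1$ range over the intervals just given;
- $\hat u$ ranges over a fixed cube in $\mathcal V$;
- $(\sqrt n\,m,\sqrt N\,b_0/\kappa_0)$ ranges over a unit cube.

Define the *size* $J$ of the chart as one plus the largest squared norm on the last cube. By Lemma 2(a), only $J\lesssim\lambda$ is needed. Thus $|m|=o(\sqrt{\kappa_0})$ and $|b_0|=o(\kappa_0)$.

To define the recursion on the whole box, take a smooth $\chi$ with $|\chi'|\le1$, $|\chi|\le3\sqrt{\eta\kappa_0}$, and $\chi(w)=w$ for $|w|\le2\sqrt{\eta\kappa_0}$. Replace $w_t$ by $\chi(w_t)$ everywhere in (5) except in the leading term $\rho w_t$. Actual HMMs are unaffected, and $1+a_t\ge1/2$.

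We need a contraction estimate. Suppose $y_{t+1}=\rho y_t+D_t$, where $y_t$ and $s_t\ge0$ are predictable and

$$|D_t|+\kappa_0^{-1/2}\bigl|\mathbb E[D_t\mid X_1,\dots,X_{t-1}]\bigr|\lesssim\sqrt{\eta\kappa_0}\,|y_t|+s_t. \tag{6}$$

If $\mathbb E[D\mid y]=0$, then $\|y+D\|_{2r}^2\le\|y\|_{2r}^2+(2r-1)\|D\|_{2r}^2$ [14]. For $\eta$ small in terms of $p$ and $r$, this yields

$$\|y_{t+1}\|_{2r}^2\le(1-\kappa_0/4)\|y_t\|_{2r}^2+C\|s_t\|_{2r}^2.$$

Summing over $t\le2n$,

$$\sum_t\|y_t\|_{2r}^2\lesssim\kappa_0^{-1}\Bigl(y_1^2+\sum_t\|s_t\|_{2r}^2\Bigr). \tag{7}$$

The polynomial factor in the modified recursion is $O(\eta\kappa_0)$. It is also at most $|b_0|+C\sqrt{\eta\kappa_0}|w_t|$, and its $w$-derivative is $O(\sqrt{\eta\kappa_0})$. The fraction and its first derivatives are bounded. With $w_t$ held fixed, the fraction and its coordinate derivatives have mean $O(\sqrt{\kappa_0})$.

Consequently (6) holds for $y=w$ with $s_t=|b_0|$. It holds for $y=\partial w$ with

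$$s_t=|b_0|+\kappa_0/\sqrt N+\sqrt{\kappa_0}\,|w_t|.$$

Applying (7) twice bounds both $\sum\|w_t\|_{2r}^2$ and $\sum\|\partial w_t\|_{2r}^2$ by $CJ$. By Minkowski's inequality, $\|G\|_{2r}\lesssim\sqrt J$.

There are $O(L^C)$ such charts, and $O(H^C)$ of them have $J\le H$.

### 4.2. Strong signal

Now suppose $\rho^2\varepsilon(\theta)^2>\eta\kappa$. Then $|\rho|\gtrsim1$ and $\kappa\lesssim\varepsilon(\theta)^2$. Lemma 2(b) gives

$$\rho\gtrsim1,\qquad |u|\asymp\varepsilon,\qquad n|g|^2\lesssim\lambda,\qquad\alpha\lesssim\varepsilon^2\sqrt{\lambda/N},\qquad\beta\lesssim\varepsilon^2. \tag{8}$$

**Step 1: Typical windows.** Put $j_1=\lceil1/(\lambda\varepsilon^2)\rceil$ and $\ell=\lceil C_0\lambda/\varepsilon^2\rceil$, with $C_0$ a large constant. Let $\mathcal T$ be the event that every interval $I\subset[1,3n]$ satisfies

$$\Bigl|\sum_{t\in I}Y_t\Bigr|\le\sqrt{\lambda|I|}+1/\varepsilon. \tag{9}$$

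Apply Hoeffding's inequality to intervals with endpoints among the $O(N\lambda)$ multiples of $j_1$, and its maximal version to the end pieces. This gives $\Pr(\mathcal T^c)\le e^{-c\lambda}$.

**Step 2: Small exit probabilities.** Suppose $\beta<\beta_0:=\varepsilon^2/\lambda^2$. Let $\tau$ be the time at which the hidden chain has emitted $\lceil\lambda\rceil\ell$ letters from state 2.

By time $\tau$, either one of its first $\lceil\lambda\rceil$ sojourns there has lasted $\ell$ steps, or all of them were shorter. Under $P_\theta$, the latter has probability at most $2^{-\lambda}$. The first $\ell$ letters of a long sojourn violate (9) except with probability $e^{-c\lambda}$.

Let $M'_t$ be the part of $M_t$ coming from paths with $\tau\le t$. Let $\sigma$ be the first $t$ at which $M'_t\ge1$ and (9) holds for all $I\subset[1,t]$. Then

$$\Pr(\sigma\le2n)\le\mathbb E[M'_\sigma;\sigma\le2n]=P_\theta(\tau\le\sigma\le2n)\le e^{-c\lambda}.$$

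Raising $\beta$ to $\beta_0$ reduces the weight of every other path by at most a constant factor. So, outside a negligible event, $M^*(\theta)\le1+CM^*(\theta')$ for all such $\theta$, where $\theta'$ has exit probability $\beta_0$. We replace $\theta$ by $\theta'$, which still satisfies (8).

**Step 3: The tilted law.** Let $\varphi=f_2/f_1$. The odds $R_t=\pi_t/(1-\pi_t)$ satisfy

$$R_{t+1}=\varepsilon^2\omega+\frac{\xi(X_t)R_t}{1+\zeta(X_t)R_t},\qquad \varepsilon^2\omega=\frac\alpha{1-\alpha},\quad\xi=\frac{\rho\varphi}{(1-\alpha)^2},\quad\zeta=\frac{\beta\varphi}{1-\alpha}, \tag{10}$$

with $R_1=(1+\alpha-\beta)/(1-\alpha+\beta)\le1$. The triple $(g,\xi,\omega)$ determines $\theta$, because $\rho=(1-\alpha)^2\mathbb E[(1+g)\xi]$. In particular,

$$\beta=1-\mathbb E\xi+O(\alpha+\varepsilon|g|), \tag{11}$$

and the error is $o(\beta_0)$. Thus $\mathbb E\xi<1$.

If $\mathbb E\xi^\gamma=1$ has a root in $(1,3]$, call it $\gamma$ and set $k=0$. Otherwise set $\gamma=3$ and $k=-\frac13\log\mathbb E\xi^3\in[0,C\varepsilon^2]$. In both cases

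$$\xi=e^{-k}(q/p)^{1/\gamma} \tag{12}$$

for a probability law $q$. Since $q\propto p\varphi^\gamma$, we have $|q-p|\asymp\varepsilon$.

Let $\Phi=1-\sum_xq(x)^{1/\gamma}p(x)^{1-1/\gamma}$. As a function of $1/\gamma\in[0,1]$, it is concave and vanishes at both ends. Its value at $1/2$ and the magnitude of its slope at $1$ are both of order $\varepsilon^2$. Hence

$$\Phi\asymp(\gamma-1)\varepsilon^2,\qquad \beta\asymp(\gamma-1)\varepsilon^2,\qquad\gamma-1\gtrsim\lambda^{-2}. \tag{13}$$

Write $\Pi_{s,t}=\prod_{s\le i<t}\xi(X_i)$. We have $\log(q/p)\le2(\sqrt{q/p}-1)$, and the right side has size $O(\varepsilon)$ and mean at most $-c\varepsilon^2$. Also $j_1>1$ only when $\varepsilon^2<1/\lambda$, in which case $\log\xi$ has size $O(\varepsilon)$ and mean $O(\varepsilon^2)$. So on $\mathcal T$,

$$\Pi_{s,t}\le e^{C\lambda-c\varepsilon^2(t-s)},\qquad\text{and}\qquad\Pi_{s,t}\asymp1\ \text{ if }t-s<j_1. \tag{14}$$

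**Step 4: Large entrance probabilities.** Suppose $\gamma<2$ and $N\omega^\gamma>\lambda^8$. Cut $[1,n]$ into order $N/\lambda$ blocks of length $\ell+2j_1+1$. Call a block *rich* if the running product of $\xi$, started after its first $j_1$ letters, reaches $1/\omega$ within $\ell$ steps.

Under $q$, the variable $\log\xi$ is bounded above, has positive mean of order $\varepsilon^2$, and has variance $O(\varepsilon^2)$. Since $\omega\ge1/N$, a block is rich with $q$-probability at least $1/2$. Changing measure at the crossing time, its $p$-probability is at least $c\omega^\gamma$. Thus at least $c\lambda^7$ blocks are rich, except with probability $e^{-\lambda}$.

On $\mathcal T$, the odds exceed $\lambda^{-2}$ in each rich block by the crossing time. Otherwise the denominators in (10) would multiply to $O(1)$, and (14) would make the odds at the crossing at least $c\varepsilon^2j_1\ge c/\lambda$, a contradiction.

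Since $1/R_{t+1}\le(1/R_t+\zeta)/\xi$, the odds then stay above $c\lambda^{-2}$ for $j_1$ consecutive times. Each rich block therefore adds at least $c\lambda^{-5}$ to $\sum|\pi_tu|^2$. By (8), $V_n\gtrsim\lambda^2$, and (4) lets us discard all such parameters.

Put $\bar\gamma=\min(\gamma,2)$. Using (8) when $\gamma\ge2$, every remaining parameter satisfies

$$1/N\le\omega\le\omega_*:=(\lambda^8/N)^{1/\bar\gamma}.$$

**Step 5: The charts.** We use the following boxes, keeping those that contain a remaining parameter.

- The vector $\sqrt n\,g$ ranges over a unit cube. The size $J\lesssim\lambda$ is one plus its largest squared norm.
- Write $q\propto pe^v$. If $\varepsilon$ is below a small constant, take $v\in\mathcal V$, so that $|v|\asymp\varepsilon$, and use cubes of side $\varepsilon/\sqrt\lambda$. Otherwise, fix a largest coordinate of $v$ at zero. The others lie in $[-\lambda,0]$ by Lemma 1. For each of them, cut $[-H,0]$ into intervals of length at most $\lambda^{-1/2}$, and keep $[-\lambda,-H]$ as one *long* interval.
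- Either $\gamma=3$ and $k$ ranges over $[0,C\varepsilon^2]$, or $k=0$ and $\gamma$ ranges over an interval of length $\Delta\le1$ on one side of 2. We require $\Delta\le\gamma-1$ throughout the interval, and also $\Delta\le|\gamma-2|$ unless $\Delta\le\lambda^{-2}$. By (13), $O(\log\lambda)$ intervals suffice.
- Write $\omega=\omega_*z^K$ with $z\in[N^{-1/K},1]$ and $K=\max(2r,20/\delta)$.

There are $O(L^C)$ charts, and $O(H^CL^{d/2})$ of them have $J\le H$.

On every chart, the error in (11) and its derivatives are $O(\varepsilon^2\lambda^5/\sqrt N)=o(\beta_0)$. Hence every point is an HMM satisfying (13).

Moreover, $|\partial\Phi|\lesssim(\gamma-1)\varepsilon^2$. For small $\varepsilon$, this holds because $\Phi$ is smooth, vanishes at $\gamma=1$, and vanishes to second order at $v=0$. For $\varepsilon\asymp1$, direct differentiation gives $|d\Phi/d\gamma|\lesssim1$ and $|d\Phi/dv(x)|\lesssim(\gamma-1)q(x)^{1/4}$. Therefore $\partial\log\beta$, $\partial\log(\xi/\zeta)$ and $\partial\log R_1$ are all $O(1)$.

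Let $\tilde\pi_t=R_t\varphi/(1+R_t\varphi)$. Then

$$\partial\log(1+a_t)=\partial\log(1+g)+\tilde\pi_t\,\partial\log\varphi+(\tilde\pi_t-\pi_t)\,\partial\log R_t.$$

Here $\tilde\pi_t\lesssim\pi_t$ and $|\tilde\pi_t-\pi_t|\lesssim\varepsilon\pi_t$. The derivative $\partial\log\varphi(x)$ is $O(\varepsilon H)$ unless $x$ has a long interval. In that case it is $O(\lambda)$, and $\tilde\pi_t(x)\lesssim\lambda^2e^{-H/3}\pi_t$, because $1-\pi_t\ge\beta\gtrsim\lambda^{-2}$ when $\varepsilon\asymp1$. This last bound also ensures $1+a_t\ge e^{-H}$. We obtain

$$|\partial\log(1+a_t)|\lesssim n^{-1/2}+\varepsilon\pi_t\bigl(H+|\partial\log R_t|\bigr),\qquad\varepsilon^2\sum_{s\le t}\pi_s^2\lesssim JV_t. \tag{15}$$

**Lemma 4.** *On each of these charts, $\|G\|_{2r}\lesssim H\sqrt J$.*

*Proof.* Put $A_t=1-\varepsilon^2\omega/R_{t+1}$ and $B_t=\zeta R_t/(1+\zeta R_t)$. Differentiating (10) gives

$$\partial\log R_{t+1}=(1-A_t)\,\partial\log\omega+A_t(1-B_t)\,\partial\log(\xi R_t)+A_tB_t\,\partial\log(\xi/\zeta).$$

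By induction, $\partial\log R_t$ is a convex combination of two types of terms:

- **Type I**, for $2\le s\le t$: value $\partial\log(\omega\Pi_{s,t})$, with weight at most $\varepsilon^2\omega\Pi_{s,t}/R_t$.
- **Type II**, for $1\le s\le t$: value $\partial\log\Pi_{s,t}+O(1)$, with weight $O(y_s\Pi_{s,t}/R_t)$, where $y_1=1$ and $y_s=\varepsilon^2R_{s-1}^2$ for $s\ge2$.

*Preliminary bounds.* Let $W'_t=\varepsilon^2\omega_*\sum_{s=2}^t\Pi_{s,t}$ and $W_t=\Pi_{1,t}+W'_t$, so that $R_t\le W_t$. Write $[F]=\varepsilon^2\sum_{t\le3n}F_t$.

On $\mathcal T$ we have $|\partial\log\Pi_{s,t}|\lesssim\lambda(1+\varepsilon^2(t-s))$ and $W_t\le e^{C\lambda}$. By (14), for $C_0$ large, terms with $t-s>\ell$ contribute at most $e^{-\lambda}$ to $W_t$ and to $\pi_t|\partial\log R_t|$.

Since $\mathbb E\Pi_{s,t}^b\le1$ for $0\le b\le\gamma$, the remaining part of $W'_t$ has $\bar\gamma$-th moment $O(\lambda^{10}/N)$. It follows that

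$$\mathbb E[\min(1,W)^2]\lesssim\lambda^{10},\qquad\mathbb E[\min(1,z^KW')^2]\lesssim z^K\lambda^{10}. \tag{16}$$

On $\mathcal T$, we also have $W_{t+i}\gtrsim W_t$ for $i<j_1$. Counting the times at which $W_t>ce^{\sqrt H}$ and applying Markov's inequality gives

$$\Pr\Bigl(\max_{t\le2n}R_t>e^{\sqrt H}\Bigr)\lesssim\lambda^{11}e^{-\sqrt H}. \tag{17}$$

*The coordinate $z$.* Here $\partial\log\Pi_{s,t}=0$, so

$$\pi_t|\partial\log R_t|\lesssim\pi_t+z^{-1}\min(\pi_t,z^KW'_t).$$

The last term contributes $z^{-1}Q$ to $G$, where $Q\lesssim\sqrt J$ by (15) and $\mathbb EQ^2\lesssim z^K\lambda^{10}$ by (16). Therefore

$$z^{-1}\|Q\|_{2r}\lesssim\sqrt J\,z^{-1}\min(1,z^K\lambda^{10})^{1/(2r)}\le\sqrt J\,\lambda^{10/K}\le H\sqrt J.$$

*The other coordinates.* Consider terms with $t-s\le\ell$ and $t\le2n$. Call a type I term *bad* if $|\partial\log(\omega\Pi_{s,t})|>H$, and a type II term bad if $|\partial\log\Pi_{s,t}|>H$. Define

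$$U_t=\varepsilon^2\omega_*\sum_{\text{bad I}}\Pi_{s,t},\qquad U'_t=\sum_{\text{bad II}}y_s\Pi_{s,t}.$$

On $\mathcal T$,

$$\pi_t|\partial\log R_t|\lesssim H\pi_t+\lambda^2\min(\pi_t,U_t+U'_t)+e^{-\lambda}. \tag{18}$$

For a $g$-coordinate, or for $\gamma$ with $\Delta\le\lambda^{-2}$, there are no bad terms on $\mathcal T$. In every other case we claim that

$$\mathbb E\min(1,U_t)^2\lesssim\frac{\lambda^{10}}Ne^{-cH},\qquad\mathbb E(\Pi_{s,t};\text{ bad II})\lesssim e^{-cH}. \tag{19}$$

For the first bound, Minkowski's inequality reduces moments of $U_t$ of order at most two to moments of $\omega_*\Pi$ on the bad event, at a cost of $O(\lambda^2)$. We check the cases in turn.

1. For a $v$-coordinate, $\mathbb E(\Pi^\gamma;\text{bad})$ is at most the $q$-probability of being bad. On a short interval, the increments $\partial\log\xi$ are centered under $q$ and are $O(\varepsilon/\sqrt\lambda)$, so Hoeffding's inequality bounds this by $2e^{-cH^2}$. On the long interval of a letter $x$, a bad window must contain $x$, which has $q$-probability $O(\lambda e^{-H})$. Jensen's inequality passes to the exponents $1$ and $\bar\gamma$.

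2. For $k$, a bad window has length at least $cH/\varepsilon^2$. Since $\gamma=3$, we have $\mathbb E\xi^2\le e^{-c\varepsilon^2}$, which gives both bounds.

3. For $\gamma$, put $x=e^{H/\Delta}$. We have $\partial\log\Pi=-(\Delta/\gamma)\log\Pi$, so a bad type II term has $\Pi\notin[1/x,x]$. Thus $\mathbb E(\Pi;\text{bad II})\le x^{-1}+x^{1-\gamma}$. If $\gamma>2$, then $\partial\log\omega=0$, and $\mathbb E(\Pi^2;\text{bad I})\le x^{-2}+x^{2-\gamma}$.

4. For $\gamma<2$, the choice of $\omega_*$ gives $\partial\log(\omega\Pi)=-(\Delta/\gamma)\log(\omega_*\Pi)$. Moreover,
$$\mathbb E\bigl((\omega_*\Pi)^2;\ \omega_*\Pi<1/x\bigr)\le\omega_*^\gamma x^{\gamma-2},\qquad\mathbb E(\omega_*\Pi;\ \omega_*\Pi>x)\le\omega_*^\gamma x^{1-\gamma}.$$
Split $U_t$ accordingly and use $\min(1,U_t)^2\lesssim U_{t,\rm low}^2+U_{t,\rm high}$.

In cases 3 and 4, the conditions on $\Delta$ make each of these powers of $x$ at most $e^{-H}$. This proves (19).

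Outside the event in (17), $R_{s-1}^2\le e^{2\sqrt H}\min(1,R_{s-1})^2$. The right side is independent of the letters in $\Pi_{s,t}$. Combining (16), (17), (19) and Markov's inequality,

$$\Pr\bigl(\mathcal T,\ [\min(1,U+U')^2]>\lambda^{-4}\bigr)\lesssim\lambda^Ce^{-\sqrt H}.$$

By (15) and (18), these coordinates contribute $O(H\sqrt J)$ to $G$ on $\mathcal T$ outside this event, and $O(\lambda^2\sqrt J)$ on it.

Finally, we always have $|\partial\log R_t|\lesssim\lambda N+\varepsilon\max_I|\sum_IY_i|$. This bound has $L^{4r}$ norm $O(N^2)$, so Cauchy–Schwarz disposes of $\mathcal T^c$. ∎

### 4.3. Proof of Theorem 2

Apply Lemma 3 with $B=H^2\sqrt J$ to the remaining parameters in each chart. There are $O(L^C)$ charts, so the total failure probability is negligible once $r$ is large. The resulting nets have $O(L^C)$ points in all.

In a chart with $J>H$, every net point has $Nh^2\gtrsim H$ by Lemma 2. All these points therefore have $M^*<1$ outside a negligible event. The other charts supply $O(H^CL^{d/2})$ points.

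Now combine the $O(L)$ values of $N$. We obtain a deterministic set $S$ of size $O(H^CL^{1+d/2})$ such that, except with probability $O(L^{-A-1})$,

$$\sup_\theta M^*(\theta)\lesssim1+\max_{\theta\in S}M^*(\theta).$$

Apply (3) and rescale $\delta$. ∎

## 5. Lower Bound

We find an unusual window and explain it by one visit to the second state. Fix $b>0$, and let $\gamma=1+\delta\le3/2$.

### 5.1. Finding a window

Let $\varepsilon$ range over the powers of two in $[n^{-2c_1},n^{-c_1}]$, where $c_1<1/10$ is a small constant. Put $N=n\varepsilon^2$ and $h_\varepsilon=\log N+b\log L$.

At scale $\varepsilon$, let $v\in\mathcal V$ range over a lattice of mesh $\varepsilon\sqrt{H/L}$ with $\varepsilon\le|v|\le3\varepsilon/2$, and put $q=pe^v/\mathbb Ee^v$. Let $I\subset(n/2,\,0.9n]$ range over half-open intervals whose endpoints are multiples of $\lceil H/\varepsilon^2\rceil$ and whose length is within $\sqrt L/\varepsilon^2$ of $h_\varepsilon/\mathrm{KL}(q\|p)$. For each $v$ there are order $N\sqrt L/H^2$ such intervals, all with $|I|\asymp L/\varepsilon^2$.

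Call $(v,I)$ a *hit* if $\sum_{t\in I}\log(q/p)(X_t)\ge h_\varepsilon$, and let $S$ be the number of hits.

Under $q$, this sum has mean $h_\varepsilon+O(\sqrt L)$ and variance of order $L$. The Berry–Esseen error is $O(\varepsilon/\sqrt L)$, so the sum lies in $[h_\varepsilon,h_\varepsilon+1]$ with $q$-probability at least $c/\sqrt L$. A pair is therefore a hit with $p$-probability at least $ce^{-h_\varepsilon}/\sqrt L$. Summing over intervals, vectors and scales,

$$\mu:=\mathbb ES\gtrsim H^{-C}L^{1+d/2-b}. \tag{20}$$

Hits on disjoint intervals are independent. For any two pairs, Markov's inequality applied to the geometric mean of their likelihood ratios gives

$$\Pr(\text{both are hits})\le e^{-(h_\varepsilon+h_{\varepsilon'})/2}\exp\Bigl(-c\sum_t\bigl|v\mathbf 1_I(t)-v'\mathbf 1_{I'}(t)\bigr|^2\Bigr).$$

For distinct pairs at one scale, the sum in the exponent is at least $cH$. At different scales it is at least $cL$, with $c$ independent of $c_1$.

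At scales $\varepsilon\le\varepsilon'$ there are $O(n\varepsilon'^2L^C)$ overlapping pairs. Their total contribution over all scales is thus $O(L^C(e^{-cH}+n^{c_1}e^{-cL}))$. For small $c_1$, this gives

$$\mathbb ES^2\le\mu^2+2\mu. \tag{21}$$

### 5.2. Fitting the window

Given $(v,I)$, define an HMM by (10) and (12), with $g=0$, $k=0$ and $\omega=(NH)^{-1/\gamma}$. Then $\alpha\asymp\varepsilon^2\omega$ and $\beta\asymp\varepsilon^2$. Its emission laws tend to $p$, and its stationary law gives state 1 probability at least $1/2$.

We first show that this model loses little on ordinary data. Start it in state 1. By reversing time, $R_t$ is stochastically dominated by $W=\varepsilon^2\omega\sum_{j\ge1}\Pi_{1,j}$.

By Ville's inequality, $\log\Pi_{1,j}$ ever enters $[i,i+1)$ with probability at most $\min(1,e^{-\gamma i})$. After entry, its total time in that band has $L^2$ norm $O(\varepsilon^{-2})$, because $\Pr(\log\Pi_{1,j}\ge-1)\lesssim e^{-c\varepsilon^2j}$. Separate the event that the product reaches $1/\omega$, and apply Minkowski's inequality over the other bands:

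$$\mathbb E\min(1,W)^2\lesssim\omega^\gamma+\omega^2\Bigl(\sum_{i\le\log(1/\omega)}e^i\min(1,e^{-\gamma i/2})\Bigr)^2\lesssim\omega^\gamma.$$

Hence $\mathbb E\sum_{t\le n}|a_t|^2\lesssim N\omega^\gamma=1/H$. On any fixed stretch of at most $n$ letters, the likelihood ratio thus tends to 1 in probability. So does the final posterior probability of state 1.

Attach a pad of $j_0=\lfloor1/(H\varepsilon^2)\rfloor$ letters to each side of $I$. Each of the following events depends only on letters outside $I$, and has probability $1-o(1)$ uniformly in $(v,I)$.

1. Before the left pad, hidden paths starting and ending in state 1 have total likelihood ratio at least $1/2$.
2. After the right pad, the likelihood ratio started from state 1 is at least $1/2$.
3. The product of $\xi$ over every subinterval of a pad is at least $1/2$. This uses the maximal Hoeffding inequality.
4. We have $|\sum_{t\le n,\,t\notin I}Y_t|^2\le n\log H$.

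Call a hit *usable* if all four events hold. The number $S'$ of usable hits satisfies $\mathbb ES'=(1-o(1))\mu$.

For a usable hit, sum over hidden paths that enter state 2 in the left pad and leave it in the right pad. We have $(1-\beta)\varphi\ge(1-\alpha)^2\xi$ and $\alpha(|I|+j_0)\to0$. The likelihood ratio against $p$ is therefore at least

$$c\,\alpha\beta j_0^2\,e^{h_\varepsilon/\gamma}\gtrsim H^{-2}(L^b/H)^{1/\gamma}.$$

The fitted one-state model gains at most $|\sum_{t\le n}Y_t|^2/n$ in log likelihood over $p$. This is at most $2\log H$, by event 4 and $|I|=o(\sqrt n)$. Thus

$$S'\ge1\quad\Longrightarrow\quad\Lambda_n\ge\Bigl(\frac b{1+\delta}-6\delta\Bigr)\log L. \tag{22}$$

**Completion of the proof of Theorem 1.** Take $b<1+d/2$. For small $\delta$, (20) gives $\mu\to\infty$. By (21), $S/\mu\to1$ in probability, and we know $\mathbb E(S-S')=o(\mu)$. Hence $\Pr(S'\ge1)\to1$. Letting $\delta\to0$ and then $b\uparrow1+d/2$ in (22) proves the lower bound in probability.

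Now take $b<2+d/2$. For small $\delta$ we have $\mu\ge1/L$. Cauchy–Schwarz and (21) give

$$\Pr(S'\ge1)\gtrsim\min(1,\mu)\ge\Pr(S\ge1).$$

Along $n=2^i$, the events $\{S\ge1\}$ depend on disjoint sets of letters. The events $E_i=\{S'\ge1\}$ therefore satisfy

$$\sum_i\Pr(E_i)=\infty,\qquad \Pr(E_i\cap E_j)\lesssim\Pr(E_i)\Pr(E_j)\quad(i\ne j).$$

By the Kochen–Stone lemma [15], these two conditions imply that infinitely many $E_i$ occur with positive probability.

Our models may be taken stationary, with emissions in any small fixed neighborhood of $p$. For the statistic restricted in this way, changing finitely many letters changes its value by a bounded amount almost surely. Kolmogorov's zero-one law then makes its upper limit, after division by $\log\log n$, constant. By (22), this constant is at least $2+d/2$. Enlarging the model only increases the statistic, and Theorem 2 supplies the matching upper bounds. ∎

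## 6. Conclusion

We found the exact first-order growth of the likelihood ratio for one hidden state against two, on every finite alphabet. The minimal penalty is $\frac{d+2}2\log\log n$ for weak consistency and $\frac{d+4}2\log\log n$ for strong consistency. Unlike the constant for a change point, these constants grow with the emission dimension. We have not determined the behavior exactly at the thresholds, the limit law after centering, or the constants for more states or continuous emissions.
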